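\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\p{\mathbf{p}} \def\q{\mathbf{q}} \def\s{\mathbf{s}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bh{\mathbf{h}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}} \def\bd{\mathbf{d}}
\def\ty{\tilde{\mathbf{y}}} \def\tp{\tilde{\mathbf{p}}}
\def\te{\tilde{e}} \def\tnu{\tilde{\nu}}
\def\K{\mathcal{K}} \def\B{\mathcal{B}} \def\X{\mathcal{X}}
\def\I{\mathcal{I}} \def\O{\mathcal{O}} \def\E{\mathbb{E}}
\def\Reg{\mathrm{Regret}} \def\sumT{\sum_{t=1}^T}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Cliff in the Regret-Violation Trade-off of Projection-Free Online Learning with Time-Varying Constraints}
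\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with adversarial time-varying constraints, when the domain is accessed through one linear optimization per round. The best known cumulative constraint violation (CCV) is $\O(T^{3/4}\log T)$ at regret $\O(T^{3/4})$ for general convex losses, and $\O(T^{5/6})$ at regret $\O(T^{2/3})$ for strongly convex losses. We ask how much violation can be saved by conceding regret. The trade-off turns out to have a cliff, whose position depends on the Slater margin $\xi$ of the constraints. For general convex losses, regret below a small multiple of $T^{3/4}/\xi$ forces $\Omega(T^{3/4})$ CCV, while a \emph{constant factor} more regret brings the CCV down to $\O(T^{1/4}+\xi^{-3})$. For strongly convex losses, the cliff is at regret $T^{2/3}\xi^{-4/3}$, where the CCV falls from $\Theta(T^{2/3}\xi^{-1/3})$ to $\O(\xi^{-1}\log T+\xi^{-3})$. Beyond the cliff, we determine the optimal dimension-free CCV up to absolute constants for every regret budget. Our method is deterministic and is told neither the margin nor a strictly feasible point, and our lower bounds hold for randomized learners. Without any margin, a variant of the method improves the CCV for strongly convex losses from $\O(T^{5/6})$ to the optimal $\O(T^{3/4})$.
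\end{abstract}

\section{Introduction}
Online convex optimization (OCO) models repeated decisions against an unknown environment \citep{Zinkevich03}. In round $t$, a learner picks $\x_t$ from a convex domain $\K\subseteq\mathbb{R}^d$ and is then charged a convex loss $f_t(\x_t)$. In constrained online convex optimization (COCO), the environment also reveals a convex constraint $g_t(\x)\le0$ after the decision is made. Writing $\X=\{\x\in\K: g_t(\x)\le0\text{ for all }t\}$ and $a^+=\max\{a,0\}$, the learner is judged by its regret and its cumulative constraint violation (CCV):
\begin{equation}
\Reg_T=\sumT f_t(\x_t)-\min_{\x\in\X}\sumT f_t(\x),\qquad Q_T=\sumT g_t(\x_t)^+ .
\end{equation}

When projecting onto $\K$ is too expensive, one turns to projection-free methods, which only minimize linear functions over $\K$. With one such call per round, \citet{Wang25} obtain regret $\O(T^{3/4})$ and CCV $\O(T^{3/4}\log T)$ for general convex losses. For strongly convex losses, they obtain regret $\O(T^{2/3})$ and CCV $\O(T^{5/6})$. The two metrics move in opposite directions from the first result to the second, and in both results the violation exceeds the regret. This suggests a question that, to our knowledge, has not been considered:
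\begin{quote}
\emph{With one linear optimization per round, how much violation can a learner save by conceding some regret?}
\end{quote}

To convert regret into feasibility, the learner needs a safer place to go. The relevant parameter is therefore the Slater margin $\xi\ge0$, the slack with which some unknown point of $\K$ satisfies all the constraints. If projections are allowed and $\xi>0$ is fixed, the conversion is gradual: regret $\O(T^c)$ is compatible with CCV $\O(T^{1-c})$ for each $c\in[1/2,1)$ \citep{Yi23}.

In this paper, we show that the projection-free trade-off is abrupt. Up to a critical regret, the violation stays on a high plateau. Then, as the regret grows by a constant factor, the violation drops by a polynomial factor in $T$. After the drop, a projection-free learner violates no more, in order of $T$, than the best learner that has the same regret and can project.

The key idea is that a projection-free learner can \emph{observe} how far its feasible iterate lags behind the point it would like to play. It can therefore retreat toward a strictly feasible point by an amount proportional to the current lag. The retreat removes the lag from the violation and charges it to the regret, at an exchange rate of order $1/\xi$. The strictly feasible point is learned along the way, at a cost independent of $T$. Our lower bounds show that no learner has a smaller total lag or a better exchange rate, up to constants.

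\paragraph{Contributions.} Our results are as follows.
\begin{itemize}
\item For any fixed unknown margin $\xi>0$, we obtain regret $\O(T^{3/4})$ with CCV $\O(T^{1/4})$ for general convex losses, and regret $\O(T^{2/3})$ with CCV $\O(\log T)$ for strongly convex losses (Theorem~\ref{thm:retreat}).
\item Without any margin, we obtain regret $\O(T^{2/3})$ with CCV $\O(T^{3/4})$ for strongly convex losses (Theorem~\ref{thm:plateau}). This removes the deterioration in CCV that \citet{Wang25} leave open.
\item We prove lower bounds for randomized learners (Theorems~\ref{thm:oracle} and~\ref{thm:info}). They locate the cliff and identify the optimal CCV beyond it, up to absolute constants, jointly in the horizon, the margin, the curvature and the regret budget (Corollary~\ref{cor:frontier}).
\end{itemize}

\section{Related Work}
We review the two lines of work that meet in our problem. Table~\ref{tab} compares the upper bounds.

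\begin{table}[t]
\centering
\begin{tabular}{c|cc|cc}
\toprule
\textbf{Methods} & \textbf{Losses} & \textbf{Margin} & \textbf{Regret} & \textbf{CCV}\\
\midrule
\citet{GK24} & cvx & none & $\O(T^{3/4}\sqrt{\log T})$ & $\O(T^{7/8})$\\
\citet{Sarkar26} & cvx & none & $\tilde\O(T^{3/4})$ & $\tilde\O(T^{3/4})$\\
\citet{Wang25} & cvx & none & $\O(T^{3/4})$ & $\O(T^{3/4}\log T)$\\
\textbf{Theorem~\ref{thm:retreat}} & cvx & fixed & $\O(T^{3/4})$ & $\O(T^{1/4})$\\
\midrule
\citet{Wang25} & str-cvx & none & $\O(T^{2/3})$ & $\O(T^{5/6})$\\
\textbf{Theorem~\ref{thm:plateau}} & str-cvx & none & $\O(T^{2/3})$ & $\O(T^{3/4})$\\
\textbf{Theorem~\ref{thm:retreat}} & str-cvx & fixed & $\O(T^{2/3})$ & $\O(\log T)$\\
\bottomrule
\end{tabular}
\caption{Methods based on linear optimization, for adversarial constraints and convex (cvx) or strongly convex (str-cvx) losses. At the stated regret, each CCV bound of this work has a matching lower bound (for margins at most $2^{-7}$).}
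\label{tab}
\end{table}

\subsection{Projection-Free Online Convex Optimization}
Online Frank-Wolfe (OFW) has regret $\O(T^{3/4})$ \citep{HK12}, and its variants have regret $\O(T^{2/3})$ for strongly convex losses \citep{WZ21,GK21}. \citet{GK22} keep a possibly infeasible iterate together with a nearby point of $\K$, and run Frank-Wolfe steps until the two are close. We borrow this pairing, but take one step at a time and let the distance fluctuate.

Recently, \citet{Weibel26} and \citet{Aggarwal26} proved that regret $T^{3/4}$ is optimal in high dimension, even for randomized learners; see also \citet{MSinha26}. These works have no time-varying constraints. The domain in our Theorem~\ref{thm:oracle} adapts the randomly rotated chain of \citet{Weibel26}, which in turn follows the hiding technique of \citet{WS16}. We add a coordinate along which loss is exchanged for slack, and fit the length of the chain to the margin and the curvature.

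\subsection{Constrained Online Convex Optimization}
With projections and no margin, \citet{SV24} achieve regret $\O(\sqrt T)$ and CCV $\O(\sqrt T\log T)$. Smaller violation is possible in the plane, using the intersection of all past constraints \citep{Bala26}. Under Slater's condition, \citet{Yi23} obtain the trade-off quoted above, as well as logarithmic regret and CCV for strongly convex losses. Their method solves a proximal problem over $\K$ in every round. We use their observation that the distance to a Slater point controls the sum of the violations, and Theorem~\ref{thm:info} shows that their convex trade-off is optimal in high dimension.

Two further ingredients of our method are known. Moving along a constraint gradient in proportion to the violation goes back to \citet{Polyak69}, and \citet{HA25} use it in OCO with a fixed constraint. Tightening a constraint \citep{Mahdavi12} and mixing with a strictly feasible policy \citep{Stradi25} are standard ways to pay regret for feasibility under fixed or stochastic constraints. In our method the constraints are adversarial, and the mixing weight is set by the error of the Frank-Wolfe steps.

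Projection-free COCO is studied by \citet{Lee23}, \citet{GK24}, \citet{Wang25} and \citet{Sarkar26}, while \citet{Lu25} use a separation oracle instead. For general domains and one linear optimization per round, we know of no earlier dimension-free CCV bound below $T^{3/4}$ against adversarial constraints, and of no lower bound that relates the two metrics.

\section{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm, $\B$ the unit ball and $[T]=\{1,\dots,T\}$. We use the convention $1/0=\infty$.

\begin{assumption}\label{as:K}
The domain $\K$ is convex and compact, contains the origin, and has diameter at most $1$. It comes with an oracle that maps a query $\q$ to a point of $\argmin_{\x\in\K}\langle\q,\x\rangle$.
\end{assumption}

\begin{assumption}\label{as:f}
The functions $f_t,g_t:\mathbb{R}^d\to\mathbb{R}$ are convex, and their subgradients at points of $\K$ have norm at most $1$. For a known $\alpha\in[0,1]$ and all $\x,\y\in\K$,
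\[
f_t(\y)\ge f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\tfrac{\alpha}{2}\|\y-\x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:slater}
For some $\xi\in[0,1]$, there is a point $\s\in\K$ with $g_t(\s)\le-\xi$ for all $t\in[T]$.
\end{assumption}

General convex losses correspond to $\alpha=0$. The case $\xi=0$ says only that $\X$ is nonempty. A problem with diameter $D$, gradient bound $G$, modulus $\alpha_f$ and margin $\xi_g$ is rescaled to this form with $\alpha=\min\{1,\alpha_fD/G\}$ and $\xi=\min\{1,\xi_g/(GD)\}$. Both metrics are then measured in units of $GD$.

\begin{definition}
$\I(T,\alpha,\xi)$ is the class of instances, in all dimensions, that satisfy Assumptions~\ref{as:K}--\ref{as:slater}. An instance consists of a domain, its oracle, and a fixed sequence $(f_t,g_t)_{t\in[T]}$.
\end{definition}

\begin{definition}
A \emph{projection-free learner} is given $d,T,\alpha,\xi$, makes at most one new oracle call before each decision, and sees the whole functions $f_t,g_t$ after playing $\x_t$. Its queries and decisions are arbitrary measurable functions of its observations and a random seed. On every instance, its decisions must lie in $\K$ almost surely.
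\end{definition}

\begin{definition}
$Q^*(R)$ is the infimum of $\sup_{\I(T,\alpha,\xi)}\E[Q_T]$ over projection-free learners with $\sup_{\I(T,\alpha,\xi)}\E[\Reg_T]\le R$. It is infinite if there is no such learner.
\end{definition}

Our bounds are expressed through two quantities:
\begin{equation}\label{eq:HS}
H=\min\left\{T^{3/4},\ \frac{T^{2/3}}{(\alpha\xi)^{1/3}}\right\},\qquad S_R=\sumT\frac1{R+\alpha t}.
\end{equation}
Note that $H\ge T^{2/3}$ and $S_R\le T/R$. For $\alpha=0$ we have $S_R=T/R$. For $\alpha>0$ and $R\ge1$ we have $S_R=\Theta(\alpha^{-1}\log(1+\alpha T/R))$.

\section{Main Results}
We first describe the algorithm and its guarantees, and then turn to the lower bounds and the resulting trade-off. The proofs are in the appendix.

\subsection{Algorithms}
The algorithm works with \emph{pairs} $(\y,\p)$. The \emph{leader} $\y$ takes gradient steps and may leave $\K$. The \emph{follower} $\p$ stays in $\K$, and we call $\|\y-\p\|$ the \emph{lag}. Algorithm~\ref{alg:track} spends one oracle call to reduce the lag. If the call certifies that $\p$ is at least as close as $\y$ to every point of $\K$, the leader is reset to $\p$. Otherwise, the follower takes a Frank-Wolfe step.

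\begin{algorithm}[t]
\caption{$\textsc{Track}(\y,\p)$}\label{alg:track}
\begin{algorithmic}[1]
\State Set $e=\|\y-\p\|$ and compute $\bv\in\argmin_{\x\in\K}\langle\p-\y,\x\rangle$
\If{$\langle\y-\p,\bv-\p\rangle\le e^2/2$}
\State \Return $(\p,\p)$
\Else
\State \Return $\big(\y,\ \p+\tfrac{e^2}{2}(\bv-\p)\big)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Online Frank-Wolfe with Retreat (OFW-R)}\label{alg:main}
\textbf{Input:} regret parameter $R\ge1$, modulus $\alpha$, tolerance $\tau\ge0$
\begin{algorithmic}[1]
\State Set $\y_1=\p_1=\ty_1=\tp_1=\mathbf{0}$, $\theta_1=1$ and $A=0$
\For{$t=1$ to $T$}
\State Play $\x_t$ from \eqref{eq:play}, and observe $\nabla f_t(\x_t)$, $g_t(\x_t)$ and $\nabla g_t(\x_t)$ \label{st:play}
\State Compute $\y_t'$ and $\ty_t'$ from \eqref{eq:main} and \eqref{eq:safe} \label{st:move}
\State If $t$ is odd, set $(\y_{t+1},\p_{t+1})=\textsc{Track}(\y_t',\p_t)$ and $(\ty_{t+1},\tp_{t+1})=(\ty_t',\tp_t)$ \label{st:odd}
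\State If $t$ is even, set $(\y_{t+1},\p_{t+1})=(\y_t',\p_t)$ and $(\ty_{t+1},\tp_{t+1})=\textsc{Track}(\ty_t',\tp_t)$ \label{st:even}
\State Add $\tnu_t$ to $A$. If $A>4/\theta_t$, set $\theta_{t+1}=\theta_t/2$ and $A=0$; otherwise set $\theta_{t+1}=\theta_t$ \label{st:halve}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} maintains two pairs. The \emph{main pair} $(\y_t,\p_t)$ seeks a feasible point of small loss. The \emph{safe pair} $(\ty_t,\tp_t)$ ignores the losses and seeks a strictly feasible point, using a guess $\theta_t$ of the margin. We denote their lags by $e_t$ and $\te_t$. In each round, the decision retreats from the main follower toward the safe follower (Step~\ref{st:play}):
\begin{equation}\label{eq:play}
\x_t=(1-w_t)\p_t+w_t\tp_t,\qquad w_t=\min\{1,\,4e_t/\theta_t\}.
\end{equation}
From the feedback, we form
\[
\ell_t(\y)=g_t(\x_t)+\langle\nabla g_t(\x_t),\y-\x_t\rangle,\qquad
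\bd_t=\nabla f_t(\x_t)+\alpha(\y_t-\x_t),\qquad
\eta_t=\frac{1}{R+\alpha t},
\]
and move the two leaders (Step~\ref{st:move}):
\begin{align}
\y_t'&=\Pi_{\p_t+\B}\big[\y_t-\eta_t\bd_t-\nu_t\nabla g_t(\x_t)\big], & \nu_t&=(\ell_t(\y_t)-\tau)^+,\label{eq:main}\\
\ty_t'&=\Pi_{\tp_t+\B}\big[\ty_t-\tnu_t\nabla g_t(\x_t)\big], & \tnu_t&=(\ell_t(\ty_t)+\theta_t/2)^+.\label{eq:safe}
\end{align}
Here $\Pi$ is the projection onto a Euclidean ball, which is just a rescaling. The pairs use the oracle in turn (Steps~\ref{st:odd}--\ref{st:even}), so a round costs one call and $\O(d)$ further operations. Finally, we halve the guess once the safe leader has taken more corrections than a valid guess would allow (Step~\ref{st:halve}). This is the doubling trick, which \citet{Wang25} apply to a gradient bound.

\paragraph{With Retreat.} When the margin is positive, we take $\tau=0$.

\begin{theorem}\label{thm:retreat}
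Let $\tau=0$ and $R\ge1$. Under Assumptions~\ref{as:K}--\ref{as:slater} with $\xi>0$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le\frac R2+9S_R+\frac{189\,T^{2/3}}{\xi^{4/3}}\min\Big\{1+S_R,\frac1\alpha\Big\}^{1/3},
\qquad
Q_T\le\frac{15S_R}{\xi}+\frac{4680}{\xi^3}.
\]
If moreover $\xi\ge T^{-1/4}$ and $R\ge2^9H/\xi$, then $\Reg_T\le R$.
\end{theorem}

\noindent\textbf{Remark.} Fix $\xi>0$. For general convex losses, $R=T^{3/4}$ gives regret $\O(T^{3/4})$ and CCV $\O(T^{1/4})$. For fixed $\alpha>0$, $R=T^{2/3}$ gives regret $\O(T^{2/3})$ and CCV $\O(\log T)$. Neither choice uses $\xi$. The bounds hold for every realized sequence, so the adversary may be adaptive.

\paragraph{Without Retreat.} If there is no margin, or the regret budget is too small to pay for the retreat, we play the main follower. A positive tolerance $\tau$ now keeps the leader from moving too much.

\begin{theorem}\label{thm:plateau}
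Let $\alpha\ge1/T$, $R=T^{2/3}$ and $\tau=\min\{(\alpha T)^{-1/4},(\alpha\xi T)^{-1/3}\}$. Under Assumptions~\ref{as:K}--\ref{as:slater} with any $\xi\ge0$, Algorithm~\ref{alg:main} with $w_t=0$ in \eqref{eq:play} satisfies
\[
\Reg_T\le30\,\alpha^{-1/3}T^{2/3},\qquad Q_T\le35\,\tau T\le35\,\alpha^{-1/4}H .
\]
\end{theorem}

\noindent\textbf{Remark.} With $\xi=0$, this is the strongly convex setting of \citet{Wang25}. The regret keeps its order, and the CCV improves from $\O(T^{5/6})$ to $\O(T^{3/4})$.

\subsection{Lower Bounds}
The learner faces two obstacles. It discovers $\K$ slowly, and it cannot foresee the next constraint. We treat them in this order.

\begin{theorem}\label{thm:oracle}
Let $T\ge2^{12}$, $\alpha\in[0,1]$ and $\xi\in[0,2^{-7}]$, and fix a projection-free learner.
\begin{enumerate}
\item[(i)] On some instance in $\I(T,\alpha,\xi)$, we have $\E[Q_T]+16\,\xi\,\E[\Reg_T]\ge H/768$.
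\item[(ii)] If $\xi\ge T^{-1/4}$, then on some instance in $\I(T,\alpha,\xi)$, we have $\E[Q_T]\ge2^{-31}\xi^{-3}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The hard instances have affine constraints and the same loss in every round. Their domains contain a ball of constant radius around the origin, as \citet{Wang25} assume. For $\xi=0$, part (i) shows that no amount of regret brings the CCV below order $T^{3/4}$. It also shows that any method for general convex losses with regret $\O(T^{3/4})$ uniformly in $\xi$ has CCV $\Omega(T^{3/4})$ at a small constant margin. Thus Theorem~\ref{thm:retreat} cannot come from a sharper analysis of such a method.

\begin{theorem}\label{thm:info}
Let $\alpha\in[0,1]$, $\xi\in(0,2^{-7}]$, $R\ge\sqrt T/\xi$ and $S_R\ge2^{11}\xi$. Consider any randomized learner, which may know $\K$ and project onto it. If $\E[\Reg_T]\le R$ on all of $\I(T,\alpha,\xi)$, then $\E[Q_T]\ge2^{-19}S_R/\xi$ on some instance in $\I(T,\alpha,\xi)$.
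\end{theorem}

Combining the upper and lower bounds answers the question of the introduction.

\begin{corollary}\label{cor:frontier}
Let $\alpha\in[0,1]$ and $T^{-1/4}\le\xi\le2^{-7}$. With absolute constants in $\Theta(\cdot)$,
\begin{align*}
Q^*(R)&\ge2^{-11}H &&\text{if } R\le2^{-15}H/\xi,\\
Q^*(R)&=\Theta\big(S_R/\xi+\xi^{-3}\big) &&\text{if } R\ge2^{9}H/\xi .
\end{align*}
\end{corollary}

\noindent\textbf{Remark.} For small $\xi$, the first regime contains a plateau of attainable budgets. For fixed $\alpha>0$, Theorem~\ref{thm:plateau} gives $Q^*(R)=\Theta(H)$ whenever $30\alpha^{-1/3}T^{2/3}\le R\le2^{-15}H/\xi$. For $\alpha=0$, the regret $\O(T^{3/4})$ and CCV $\O(T^{3/4}\log T)$ of \citet[Theorem~1]{Wang25} match the plateau up to a logarithm. At a small fixed margin, the CCV therefore falls across the cliff from at least order $T^{3/4}$ to order $T^{1/4}$ for general convex losses, and from order $T^{2/3}$ to order $\log T$ for strongly convex losses.

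\section{Conclusion and Future Work}
We have studied how regret is exchanged for feasibility with one linear optimization per round. The oracle causes a total error of order $H$. A learner can absorb it as violation, or pay regret of order $H/\xi$ to cancel it. Once it is paid, the oracle adds only order $\xi^{-3}$ to the violation.

We have not optimized the constants, and we do not know whether the drop occurs at a single leading constant inside the window left by Corollary~\ref{cor:frontier}. Our lower bounds need a dimension polynomial in $T$, so the trade-off in fixed dimension may differ. Finally, it would be interesting to find the trade-off under bandit feedback, where the retreat must also cover the exploration.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:retreat}}
We begin with three lemmas, proved in Appendix~\ref{app:lemmas}. They hold for any $\tau\ge0$ and any weights $w_t\in[0,1]$. The first describes one oracle call.

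\begin{lemma}\label{lem:track}
Let $\p\in\K$ and $e=\|\y-\p\|\le1$. Then $(\hat\y,\hat\p)=\textsc{Track}(\y,\p)$ satisfies $\hat\p\in\K$, $\|\hat\y-\hat\p\|\le e-e^3/8$, and $\|\hat\y-\bu\|\le\|\y-\bu\|$ for all $\bu\in\K$.
\end{lemma}

By induction, the followers and the decisions lie in $\K$, and $e_t,\te_t\le1$. Hence both leaders are within distance $2$ of every point of $\K$, and $\|\bd_t\|\le3$. Each ball in \eqref{eq:main} and \eqref{eq:safe} contains $\K$ and the current leader of its pair. The projections therefore increase no distance to a point of $\K$, and
\begin{equation}\label{eq:move}
m_t:=\|\y_t'-\y_t\|\le3\eta_t+\nu_t,\qquad \tilde m_t:=\|\ty_t'-\ty_t\|\le\tnu_t .
\end{equation}
The second lemma bounds the lag by the movement of the leader.

\begin{lemma}\label{lem:lag}
For every interval $I\subseteq[T]$, we have $\sum_{t\in I}e_t^3\le17+16\sum_{t\in I}m_t$. The same holds for $\te_t$ and $\tilde m_t$.
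\end{lemma}

The third lemma concerns the main leader. We write $\eta(I)=\sum_{t\in I}\eta_t$.

\begin{lemma}\label{lem:leader}
For every interval $I\subseteq[T]$,
\begin{equation}\label{eq:nu}
(\tau+\xi)\sum_{t\in I}\nu_t\le2+15\,\eta(I).
\end{equation}
Moreover,
\begin{equation}\label{eq:reg}
\Reg_T\le\frac R2+9S_R+\sumT\Big(e_t+w_t-\frac{\tau\nu_t}{\eta_t}\Big).
\end{equation}
\end{lemma}

We also use the dyadic blocks $I_k=\{t\in[T]:2^k\le t<2^{k+1}\}$ for $0\le k\le\log_2T$. They satisfy $|I_k|\le2^k$, $\eta(I_k)\le1/\alpha$ and $\sum_k2^{2k/3}\le3T^{2/3}$. By H\"older's inequality, for any nonnegative numbers $u_t$,
\begin{equation}\label{eq:holder}
\sum_{t\in I_k}u_t^3\le C\ \text{ for all }k\quad\Longrightarrow\quad\sumT u_t\le3T^{2/3}C^{1/3}.
\end{equation}

Now let $\tau=0$ and $\xi>0$. We first analyze the safe pair. Convexity gives $\ell_t(\s)\le g_t(\s)\le-\xi$, so
\[
\tnu_t\langle\nabla g_t(\x_t),\ty_t-\s\rangle=\tnu_t\big(\ell_t(\ty_t)-\ell_t(\s)\big)\ge\tnu_t(\tnu_t-\theta_t/2+\xi).
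\]
In a round with $\theta_t\le\xi$, \eqref{eq:safe} and Lemma~\ref{lem:track} thus give
\[
\|\ty_{t+1}-\s\|^2\le\|\ty_t-\s\|^2-2\tnu_t(\tnu_t+\theta_t/2)+\tnu_t^2\le\|\ty_t-\s\|^2-\theta_t\tnu_t .
\]
The squared distance is at most $4$. Once the guess is at most $\xi$, the counter $A$ therefore never exceeds $4/\theta_t$, and no further halving occurs. It follows that $\theta_t>\xi/2$ for all $t$.

Since $\tnu_t\le3$, the rounds with guess $\theta$ contribute at most $4/\theta+3\le7/\theta$ to $\sum_t\tnu_t$. Summing over the guesses and applying Lemma~\ref{lem:lag}, we get
\begin{equation}\label{eq:safebounds}
\sumT\tnu_t\le\frac{28}{\xi},\qquad\sumT\te_t^{\,3}\le17+\frac{448}{\xi}\le\frac{465}{\xi}.
\end{equation}

Next, we bound the CCV. As $\ell_t$ is $1$-Lipschitz,
\[
\ell_t(\p_t)\le\nu_t+e_t,\qquad
\ell_t(\tp_t)\le\tnu_t-\frac{\theta_t}2+\te_t\le\tnu_t+\Big(\te_t-\frac\xi8\Big)^+-\frac{\theta_t}{4}.
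\]
The weight in \eqref{eq:play} satisfies $(1-w_t)e_t\le w_t\theta_t/4$. Since $\ell_t$ is affine and $g_t(\x_t)=\ell_t(\x_t)$, the lag of the main pair cancels:
\[
g_t(\x_t)=(1-w_t)\ell_t(\p_t)+w_t\ell_t(\tp_t)\le\nu_t+\tnu_t+\Big(\te_t-\frac\xi8\Big)^+\le\nu_t+\tnu_t+\frac{10\,\te_t^{\,3}}{\xi^2}.
\]
The last step uses $(e-a)^+\le4e^3/(27a^2)$ for $e\ge0$ and $a>0$. The right side is nonnegative, so \eqref{eq:nu} and \eqref{eq:safebounds} yield
\[
Q_T\le\frac{2+15S_R}{\xi}+\frac{28}{\xi}+\frac{4650}{\xi^3}\le\frac{15S_R}{\xi}+\frac{4680}{\xi^3}.
\]

We turn to the regret. By Lemma~\ref{lem:lag}, \eqref{eq:move} and \eqref{eq:nu}, every interval $I$ satisfies
\[
\sum_{t\in I}e_t^3\le17+48\,\eta(I)+\frac{32+240\,\eta(I)}{\xi}\le\frac{49+288\,\eta(I)}{\xi}.
\]
This is at most $7^3(1+S_R)/\xi$ for $I=[T]$, and at most $7^3/(\alpha\xi)$ for $I=I_k$. Hence \eqref{eq:holder} gives
\[
\sumT e_t\le21\,\Lambda,\qquad\text{where }\Lambda=T^{2/3}\xi^{-1/3}\min\{1+S_R,1/\alpha\}^{1/3}.
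\]
Since $\theta_t>\xi/2$, we have $e_t+w_t\le9e_t/\xi$. Then \eqref{eq:reg} gives $\Reg_T\le R/2+9S_R+189\Lambda/\xi$, as claimed.

Finally, let $\xi\ge T^{-1/4}$ and $R\ge2^9H/\xi$. If $H=T^{2/3}(\alpha\xi)^{-1/3}$, then $\Lambda\le H$. If $H=T^{3/4}$, then $1+S_R\le1+T/R\le2\xi T^{1/4}$, so $\Lambda\le2^{1/3}H$. In both cases $S_R\le T/H\le H$, and $\Reg_T\le R/2+248H/\xi\le R$. \qed

\subsection{Proof of Theorem~\ref{thm:plateau}}
Because $\alpha T\ge1$ and $\xi\le1$, the choice of $\tau$ ensures
\begin{equation}\label{eq:tau}
\alpha T\tau^3\ge1,\qquad\alpha T\tau^3(\tau+\xi)\ge1 .
\end{equation}
Let $V_k=\sum_{t\in I_k}\nu_t$. By \eqref{eq:nu} and \eqref{eq:tau}, we have $V_k\le17/(\alpha(\tau+\xi))\le17T\tau^3$. Lemma~\ref{lem:lag} and \eqref{eq:move} then give
\begin{equation}\label{eq:block}
\sum_{t\in I_k}e_t^3\le\frac{65}{\alpha}+16V_k\le337\,T\tau^3 .
\end{equation}
Also, $\ell_t(\y_t)\le\ell_t(\s)+2\le2$, so $\nu_t\le2$ and $\sum_{t\in I_k}\nu_t^3\le68T\tau^3$. As $\x_t=\p_t$, we have $g_t(\x_t)=\ell_t(\p_t)\le\tau+\nu_t+e_t$. Applying \eqref{eq:holder} to $\nu_t$ and to $e_t$ yields
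\[
Q_T\le\tau T+13\,\tau T+21\,\tau T=35\,\tau T .
\]
The inequality $\tau T\le\alpha^{-1/4}H$ follows from \eqref{eq:HS} and $\alpha\le1$.

For the regret, we use the negative term in \eqref{eq:reg}. Put $n=2^k$, so that $1/\eta_t\ge\alpha n$ on $I_k$. By H\"older's inequality and the first bound in \eqref{eq:block},
\[
\sum_{t\in I_k}\Big(e_t-\frac{\tau\nu_t}{\eta_t}\Big)
\le\Big(\frac{65n^2}{\alpha}\Big)^{1/3}+(16n^2V_k)^{1/3}-\tau\alpha nV_k
\le\Big(\frac{65n^2}{\alpha}\Big)^{1/3}+2\sqrt{\frac{n}{\alpha\tau}} .
\]
The second step uses $3(ab^2)^{1/3}\le a+2b$ with $a=\tau\alpha nV_k$ and $b=\sqrt{n/(\alpha\tau)}$. Summed over $k$, the right side is at most $13\alpha^{-1/3}T^{2/3}+7\sqrt{T/(\alpha\tau)}$. By \eqref{eq:tau}, this is at most $20\alpha^{-1/3}T^{2/3}$. Adding $R/2+9S_R\le10T^{2/3}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
Both parts follow from one construction, in which the last coordinate of the decision buys slack at the price of loss.

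\begin{lemma}\label{lem:hard}
Let $\alpha\in[0,1]$ and $\xi\in[0,2^{-7}]$, and let $L\in[T]$ and $k\ge\sqrt L$ be integers. There is a random instance in $\I(T,\alpha,\xi)$ on which every projection-free learner has the following properties. Writing the last coordinate of $\x_t$ as $\sigma_t/8$,
\begin{enumerate}
\item[(a)] almost surely, $|\sigma_t|\le1$ for all $t$, and $\displaystyle\Reg_T\ge\frac1{16}\sumT\sigma_t^+-\frac{\alpha T(L+k)}{128k^2}$;
\item[(b)] with probability at least $2/3$, $\displaystyle g_t(\x_t)+\xi\sigma_t\ge\frac1{64\sqrt k}$ for all $t\le L$.
\end{enumerate}
\end{lemma}

For part (i), take $L=T$ and $k=\lceil14(T/H)^2\rceil$. Since $(T/H)^2=\max\{\sqrt T,(\alpha\xi T)^{2/3}\}$ and $T\ge2^{12}$, we have
\[
\sqrt T\le k\le16(T/H)^2\le16T^{2/3}\le T,\qquad k^{3/2}\ge48\,\alpha\xi T .
\]
By (a),
\[
Q_T+16\,\xi\,\Reg_T\ge\sumT\big(g_t(\x_t)^++\xi\sigma_t^+\big)-\frac{\alpha\xi T^2}{4k^2}.
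\]
The sum is always nonnegative, and it is at least $T/(64\sqrt k)$ on the event in (b). Therefore
\[
\E[Q_T]+16\,\xi\,\E[\Reg_T]\ge\frac{T}{96\sqrt k}-\frac{T}{192\sqrt k}=\frac{T}{192\sqrt k}\ge\frac{H}{768}.
\]

For part (ii), take $k=\lfloor(128\xi)^{-2}\rfloor\ge1$ and $L=k^2\le\xi^{-4}\le T$. On the event in (b), we have $g_t(\x_t)\ge2\xi-\xi\sigma_t\ge\xi$ for all $t\le L$. Since $k\ge(128\xi)^{-2}/2$, we get $\E[Q_T]\ge\frac23k^2\xi\ge2^{-31}\xi^{-3}$.

In each part, the bound holds on average over the instance, and hence for some fixed instance. \qed

\subsection{Proof of Theorem~\ref{thm:info}}
The adversary shows a new constraint at rare, unpredictable times. To be protected when one appears, the learner must pay for slack in all rounds.

Let $S'=S_{512R}$, so that $S'\ge S_R/512\ge4\xi$. Define
\[
\beta=\frac{4\xi}{S'}\le1,\qquad\pi_t=\frac{1}{16\xi\beta(512R+\alpha t)},\qquad P=\sumT\pi_t=\frac1{4\beta^2},\qquad M=\lfloor\beta^{-2}\rfloor\ge2P .
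\]
The numbers $\pi_t$ are non-increasing, and $\pi_1\le S'/(\xi^2R)\le T/(\xi R)^2\le1$.

We draw $\zeta_1,\dots,\zeta_T\in\{-1,0,1\}$ in order. Round $t$ is \emph{open} if fewer than $M$ of the earlier values are nonzero. In an open round, $\zeta_t$ takes each of the values $\pm1$ with probability $\pi_t/2$. In all other cases $\zeta_t=0$. By Markov's inequality, each round is open with probability at least $1-P/M\ge1/2$. The vectors $\z_t=\beta(\zeta_1,\dots,\zeta_t,0,\dots,0)\in\mathbb{R}^T$ lie in $\B$.

Take $\K=\frac18(\B\times[-1,1])\subset\mathbb{R}^{T+1}$, whose diameter is less than $1/2$. For $\x=\frac18(\bu,\sigma)$, set
\[
f_t(\x)=\frac{\alpha}{128}\big(\|\bu-\z_t\|^2+\sigma^2\big)+\frac{\sigma^+}{16},\qquad
g_t(\x)=\begin{cases}\frac1{16}\big(\beta-\zeta_tu^{(t)}\big)-\xi\sigma,&\zeta_t\ne0,\\-\xi,&\zeta_t=0,\end{cases}
\]
where $u^{(t)}$ is the $t$-th coordinate of $\bu$. As functions of $\x$, these satisfy Assumption~\ref{as:f}. The point $\frac18(\z_T,1)$ has margin $\xi$, and $\frac18(\z_T,0)$ is feasible. We write the decisions as $\x_t=\frac18(\bu_t,\sigma_t)$.

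First, we bound the slack that the learner can afford. Fix $m\in[T]$, and consider the instance obtained by resetting $\zeta_t=0$ for $t>m$. It also belongs to $\I(T,\alpha,\xi)$, and the first $m$ decisions are unchanged. On it, the learner's total loss is at least $\frac1{16}\sum_{t\le m}\sigma_t^+$. The feasible point $\frac18(\z_m,0)$ has total loss $\frac{\alpha\beta^2}{128}\sum_{t\le m}(t-1)\zeta_t^2$. Since $\E[\zeta_t^2]\le\pi_t$, the regret guarantee implies
\[
\sum_{t=1}^m\Big(\E[\sigma_t^+]-\frac{\alpha\beta^2}{8}\,t\pi_t\Big)\le16R\qquad\text{for all }m\in[T].
\]
Summation by parts with the non-increasing weights $\pi_t$ now gives
\begin{equation}\label{eq:abel}
\xi\sumT\pi_t\E[\sigma_t^+]\le16\xi R\pi_1+\frac{\xi\beta^2}{8}\sumT\alpha t\pi_t^2\le\frac1{512\beta}+\frac{\beta P}{128}=\frac1{256\beta},
\end{equation}
where the second step uses $\alpha t\pi_t\le1/(16\xi\beta)$.

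Next, we bound the violation. Given $\zeta_1,\dots,\zeta_{t-1}$, the value $\zeta_t$ is symmetric and independent of $\x_t$. Thus
\[
\E[g_t(\x_t)^+]\ge\E\big[\mathbf{1}\{\zeta_t\ne0\}\,g_t(\x_t)\big]
=\pi_t\,\E\Big[\mathbf{1}\{t\text{ is open}\}\Big(\frac\beta{16}-\xi\sigma_t\Big)\Big]
\ge\pi_t\Big(\frac{\beta}{32}-\xi\E[\sigma_t^+]\Big).
\]
Summing over $t$ and using \eqref{eq:abel}, we obtain
\[
\E[Q_T]\ge\frac1{128\beta}-\frac1{256\beta}=\frac{S'}{1024\,\xi}\ge\frac{S_R}{2^{19}\xi}.
\]
Some fixed realization of $(\zeta_t)$ attains this bound. \qed

\subsection{Proof of Corollary~\ref{cor:frontier}}
The assumptions imply $T\ge2^{28}$. If $R\le2^{-15}H/\xi$, then Theorem~\ref{thm:oracle}(i) gives $Q^*(R)\ge H/768-2^{-11}H\ge2^{-11}H$.

Let $R\ge2^9H/\xi$, so that $R\ge\sqrt T/\xi$. The upper bound is Theorem~\ref{thm:retreat}, and Theorem~\ref{thm:oracle}(ii) gives $Q^*(R)\ge2^{-31}\xi^{-3}$. If $S_R\ge2^{11}\xi$, then Theorem~\ref{thm:info} also gives $Q^*(R)\ge2^{-19}S_R/\xi$. Otherwise $S_R/\xi<2^{11}\le\xi^{-3}$, and the previous bound suffices. \qed

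\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:track}}
Suppose that $\langle\y-\p,\bv-\p\rangle\le e^2/2$. The new lag is zero. Since $\bv$ maximizes $\langle\y-\p,\cdot\rangle$ over $\K$, every $\bu\in\K$ satisfies
\[
\|\p-\bu\|^2=\|\y-\bu\|^2-e^2+2\langle\y-\p,\bu-\p\rangle\le\|\y-\bu\|^2 .
\]
In the other case, $\hat\y=\y$, and $\hat\p$ is a convex combination of $\p$ and $\bv$. Using $\|\bv-\p\|\le1$, we get
\[
\|\y-\hat\p\|^2\le e^2-e^2\langle\y-\p,\bv-\p\rangle+\frac{e^4}4\le e^2-\frac{e^4}{4}\le\Big(e-\frac{e^3}8\Big)^2 ,
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lag}}
We treat the main pair, as the argument for the safe pair is identical. Let $e_t'=\|\y_t'-\p_t\|\le1$, so that $|e_t'-e_t|\le m_t$. In every round $e_{t+1}\le e_t'$, and hence
\[
\delta_t:=e_t+m_t-e_{t+1}\ge e_t'-e_{t+1}\ge0 .
\]
Suppose that the pair uses the oracle in round $t$. Lemma~\ref{lem:track} gives $e_{t+1}\le\psi(e_t')$ with $\psi(e)=e-e^3/8$, so $\delta_t\ge(e_t')^3/8\ge e_{t+1}^3/8$. Since $\psi$ is $1$-Lipschitz on $[0,1]$, we also have $e_{t+1}\le\psi(e_t)+m_t$, that is, $\delta_t\ge e_t^3/8$. Therefore $e_t^3+e_{t+1}^3\le16\delta_t$ in such a round.

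Every index of $I$, except possibly the first, equals $t$ or $t+1$ for a round $t\in I$ in which the pair uses the oracle. Telescoping gives
\[
\sum_{t\in I}e_t^3\le1+16\sum_{t\in I}\delta_t\le1+16\Big(1+\sum_{t\in I}m_t\Big),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:leader}}
Let $\bu\in\K$. Since $\ell_t(\bu)\le g_t(\bu)$, and $\ell_t(\y_t)=\nu_t+\tau$ whenever $\nu_t>0$, we have
\[
\nu_t\langle\nabla g_t(\x_t),\y_t-\bu\rangle\ge\nu_t\big(\nu_t+\tau-g_t(\bu)\big).
\]
Also, $\|\eta_t\bd_t+\nu_t\nabla g_t(\x_t)\|^2\le18\eta_t^2+2\nu_t^2$. Neither the projection in \eqref{eq:main} nor \textsc{Track} increases the distance to $\bu$. Expanding the square thus gives
\begin{equation}\label{eq:key}
\|\y_{t+1}-\bu\|^2\le\|\y_t-\bu\|^2-2\eta_t\langle\bd_t,\y_t-\bu\rangle+18\eta_t^2-2\big(\tau-g_t(\bu)\big)\nu_t .
\end{equation}

Take $\bu=\s$. Since $|\langle\bd_t,\y_t-\s\rangle|\le6$ and $\eta_t\le1$,
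\[
2(\tau+\xi)\nu_t\le\|\y_t-\s\|^2-\|\y_{t+1}-\s\|^2+30\eta_t .
\]
Summing over $I$ and using $\|\y_t-\s\|\le2$ proves \eqref{eq:nu}.

Now take $\bu\in\X$, and let $\phi_t(\y)=\langle\nabla f_t(\x_t),\y-\x_t\rangle+\frac\alpha2\|\y-\x_t\|^2$. Then $\nabla\phi_t(\y_t)=\bd_t$ and $-\phi_t(\y_t)\le\|\y_t-\x_t\|\le e_t+w_t$. By Assumption~\ref{as:f} and \eqref{eq:key},
\begin{align*}
f_t(\x_t)-f_t(\bu)&\le-\phi_t(\bu)=-\phi_t(\y_t)+\langle\bd_t,\y_t-\bu\rangle-\frac\alpha2\|\y_t-\bu\|^2\\
&\le e_t+w_t-\frac{\tau\nu_t}{\eta_t}+9\eta_t+\frac{R+\alpha(t-1)}2\|\y_t-\bu\|^2-\frac{R+\alpha t}2\|\y_{t+1}-\bu\|^2 .
\end{align*}
The last two terms telescope, and $\|\y_1-\bu\|\le1$. This proves \eqref{eq:reg}. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}
As in \citet{Weibel26}, the domain is built from points that share a walk with orthogonal steps and each have a private coordinate. We give the full argument.

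\paragraph{The domain.} Let $N=L+k\le2k^2$ and $\epsilon=1/(100N^3)$, and choose $n\ge2N+1+12NL/\epsilon^2$. Fix a unit vector $\bh\in\mathbb{R}^n$, and let $\ba_1,\bb_1,\dots,\ba_N,\bb_N$ be a uniformly random orthonormal family in $\bh^\perp$. Define
\[
\z_j=\bh+\frac1k\sum_{i=1}^j\ba_i,\qquad\bv_0=\mathbf{0},\qquad\bv_j=\z_j+\bb_j\ \ (1\le j<N),\qquad\bv_N=\z_N .
\]
With radii $r_0=1/3$ and $r_j=3N\epsilon(N-j)\le0.03/N$ for $1\le j\le N$, set
\[
\mathcal{C}=\operatorname{conv}\bigcup_{j=0}^N(\bv_j+r_j\B),\qquad\K=\tfrac18\big(\mathcal{C}\times[-1,1]\big).
\]
For $j\ge1$ we have $\|\bv_j-\bh\|^2\le N/k^2+1\le3$, and hence $\mathcal{C}\subseteq\bh+2\B$. Thus $\K$ lies within distance $\sqrt5/8<1/2$ of $\frac18(\bh,0)$. It also contains the ball of radius $1/24$ around the origin.

The oracle treats the two factors separately, with a fixed rule on $[-1,1]$. On $\mathcal{C}$, given $\q\ne\mathbf{0}$, it finds the smallest $j$ minimizing $\langle\q,\bv_j\rangle-r_j\|\q\|$ and returns $\bv_j-r_j\q/\|\q\|$. Given $\q=\mathbf{0}$, it returns $\mathbf{0}$. This is an exact linear minimization, so Assumption~\ref{as:K} holds.

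\paragraph{The functions.} For $t\le L$, define
\[
\bc_t=2\sqrt k\,\bh+\sum_{i=\max\{1,t-k+1\}}^{t}(\ba_i-\bb_i),\qquad\bc_t'=\sum_{i=t+1}^{t+k}(\ba_i+\bb_i).
\]
Both $\bc_t$ and $\bc_t-\bc_t'$ have norm at most $3\sqrt k$. For $\x=\frac18(\bu,\sigma)$, set
\[
f_t(\x)=\frac{\alpha}{128}\big(\|\bu-\bh\|^2+\sigma^2\big)+\frac{\sigma^+}{16},\qquad
g_t(\x)=\begin{cases}\dfrac{\langle\bc_t,\z_t-\bu\rangle}{48\sqrt k}-\xi\sigma,&t\le L,\\[4pt]-\xi,&t>L.\end{cases}
\]
As functions of $\x$, each of the two terms of $f_t$ and of $g_t$ has subgradients of norm at most $1/2$ on $\K$, and $f_t$ is $\alpha$-strongly convex. Since $\langle\bc_t,\z_t-\z_N\rangle=0$, the point $\frac18(\z_N,1)$ has margin $\xi$. The instance therefore belongs to $\I(T,\alpha,\xi)$. The point $\frac18(\z_N,0)$ is feasible and has loss $\alpha N/(128k^2)$ per round, which proves (a).

\paragraph{A separation inequality.} Fix $t\le L$ and write $\bc=\bc_t-\bc_t'$. For $1\le j\le N$, direct computation gives
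\[
\langle\bc,\z_t-\z_j\rangle=\frac{\min\{|t-j|,k\}}{k},\qquad-\langle\bc,\bb_j\rangle=\mathbf{1}\{t-k<j\le t+k\}.
\]
Hence $\langle\bc,\z_t-\bv_j\rangle\ge1$ for $1\le j<N$. This also holds for $j=N$, because $N-t\ge k$. For these indices, $r_j\|\bc\|\le0.09$. For $j=0$, we have $\langle\bc,\z_t\rangle-r_0\|\bc\|\ge2\sqrt k-\sqrt k\ge1$. It follows that $\langle\bc,\z_t-\bu\rangle\ge0.9$ on each ball $\bv_j+r_j\B$, and thus on $\mathcal{C}$. As $\langle\bc_t',\z_t\rangle=0$, we conclude that
\begin{equation}\label{eq:sep}
\langle\bc_t,\z_t-\bu\rangle\ge0.9-\langle\bc_t',\bu\rangle\qquad\text{for all }\bu\in\mathcal{C}.
\end{equation}

\paragraph{Each call reveals at most one new index.} Condition on the learner's seed, and treat a skipped call as a zero query. Consider an auxiliary run of $L$ rounds in which the call before the $t$-th decision is answered using only the indices $j\le t$. Let $\q_t\in\mathbb{R}^n$ be the first block of that query, and let $\frac18(\bu_t,\sigma_t)$ be the decision. Write $F_t=(\ba_i,\bb_i)_{i\le t}$. The losses are deterministic and $g_t$ depends only on $F_t$. By induction, $\q_t$ is a function of $F_{t-1}$, and $\bu_t$ is a function of $F_t$.

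Given $F_t$, each $\ba_i$ and $\bb_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension at least $n-2N-1$. Its inner product with a fixed unit vector therefore has second moment at most $1/(n-2N-1)$. Apply Markov's inequality and a union bound over at most $4NL$ inner products. With probability at least $2/3$, for all $t\le L$,
\begin{equation}\label{eq:good}
\begin{aligned}
|\langle\q_t,\ba_i\rangle|,\ |\langle\q_t,\bb_i\rangle|&\le\epsilon\|\q_t\|&&\text{for all }i\ge t,\\
|\langle\bu_t,\ba_i\rangle|,\ |\langle\bu_t,\bb_i\rangle|&\le\epsilon\|\bu_t\|&&\text{for all }i>t.
\end{aligned}
\end{equation}

Assume \eqref{eq:good}. For every $j>t$,
\[
|\langle\q_t,\bv_j-\bv_t\rangle|\le(N/k+2)\,\epsilon\|\q_t\|\le3N\epsilon\|\q_t\|\le(r_t-r_j)\|\q_t\| .
\]
So index $t$ is at least as good as index $j$ for the query $\q_t$, and the true oracle selects an index at most $t$. By induction, the true run coincides with the auxiliary run for $L$ rounds.

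In particular, almost surely on this event, $\bu_t\in\mathcal{C}$ and $\|\bu_t\|\le3$. By \eqref{eq:sep} and \eqref{eq:good},
\[
\langle\bc_t,\z_t-\bu_t\rangle\ge0.9-6k\epsilon\ge\frac34 .
\]
Dividing by $48\sqrt k$ gives $g_t(\x_t)+\xi\sigma_t\ge1/(64\sqrt k)$, which proves (b). \qed

\end{document}
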